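# Sharp Optimization and Generalization Bounds for Aligned Federated Primal-Dual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The *A-FedPD* method of Sun, Shen and Tao (2024) gives inactive clients virtual dual updates. Its original analysis states an $\mathcal O(1/T)$ rate with no participation factor, and a generalization bound for a different, decaying training schedule. We determine what the unmodified method achieves in a single run. With $P\ge2$ of $C$ clients active, its best worst-case rate is $\Theta\big((\sqrt{C/P}+C^{2/3}/P)L\Delta/T\big)$ when the initial dual mismatch is zero. This improves the $C/P$ factor of earlier federated primal-dual guarantees, and no constant penalty does better. At training accuracy $\varepsilon$, the same run generalizes once each client holds $\exp(\mathcal O(\varepsilon^{-2}))$ samples. We prove that this exponent is optimal among algorithms that access data through local empirical risks. With $\exp(c\varepsilon^{-2})$ samples per client, each such algorithm has a constant generalization gap on some problem, even with exact local solutions and doubly exponentially many rounds.

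## 1 Introduction

In federated learning (FL), a server trains one model while contacting only a few clients per round. *Primal-dual* methods let each active client solve an augmented Lagrangian subproblem, and a dual variable corrects for that client's data. The dual variables of absent clients become stale. Sun, Shen and Tao [1] call this *dual drift* and propose *A-FedPD* to reduce it.

Their analysis has two main results. Theorem 1 of [1] bounds the average squared gradient by $(\rho\Delta+R_0)/T+\mathcal O(\epsilon)$. Here $\rho$ is the penalty, $\Delta$ the initial gap, $R_0$ an initialization term and $\epsilon$ the local tolerance. Its condition on $\rho$ does not involve participation. Theorem 2 of [1] bounds the generalization gap by $\mathcal O((PT)^a/(CS))$, where $a<1$ and $S$ is the local sample size.

Two questions remain. The first is how the penalty and the rate really depend on participation. The second is how a *convergent* run generalizes. The stability proof in [1] uses a vanishing amount of local training, so it does not cover the accurate local solutions assumed in the convergence proof. Our contributions answer both questions:

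- We prove $\mathcal O(1/T)$ convergence of A-FedPD for penalties of order $L(\sqrt{C/P}+C^{2/3}/P)$, with no participation factor on $\epsilon$ (Theorem 1).
- We prove a matching lower bound for every penalty $\rho\ge L$. In particular, the participation-free statement in [1] cannot hold (Theorem 2).
- We bound the generalization gap of the same run, independently of the local interval (Theorem 3).
- We show that the exponential factor in this bound is unavoidable for every algorithm that queries local empirical risks (Theorem 4).

## 2 Related Work

*Federated primal-dual methods.* FedPD [2] uses full participation. The partial-participation guarantees of FedDyn [3] and FedADMM [4] carry a factor $C/P$, as summarized in [1]. The closest work is Sun and Tao [5]. They recover the $\mathcal O(1/T)$ order for A-FedPD when $P\ge2$ under a sufficient penalty condition, and give a counterexample for $P=1$. We use their centered multipliers. To our knowledge, the sharp order of the penalty and a matching lower bound were not known.

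*Variance reduction.* SCAFFOLD [6] has the factor $(C/P)^{2/3}$. Non-convex SAGA [7] and SCAFFOLD with momentum [8] have $1+C^{2/3}/P$. Our upper bound borrows from [7] the separate treatment of drift and noise in the distance to a stale point. Recursive gradient estimators attain the factor $\sqrt C$ in total gradient queries, which is optimal [9]. Theorem 2 shows that tuning A-FedPD cannot match them.

*Stability and full-batch access.* We use the stability framework of Hardt, Recht and Singer [10]. Charles and Papailiopoulos [11] exhibit instability of gradient descent on a non-convex loss. Amir, Carmon, Koren and Livni [12] prove a polynomial *iteration* lower bound for full-batch methods on convex losses. Our access model follows theirs, but Theorem 4 is an exponential *sample* lower bound for smooth non-convex losses. Its proof uses the fingerprinting idea [13] and Lasry–Lions-type smoothing [14].

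## 3 Methodology

| Symbol | Meaning |
|---|---|
| $C$ / $P$ | number of clients / active clients |
| $S$ | samples per client |
| $T$ / $K$ | rounds / local interval |
| $\rho$ | penalty coefficient |
| $\epsilon$ / $\varepsilon$ | local tolerance / target gradient norm |

The symbols $\lesssim$ and $\mathcal O$ hide absolute constants only.

### 3.1 Preliminaries

Client $i$ holds a set $\mathcal S_i$ of $S$ independent samples from $\mathcal D_i$, independently of the other clients. Define

$$f_i(\theta)=\frac1S\sum_{\xi\in\mathcal S_i}f(\theta,\xi),\qquad f=\frac1C\sum_if_i,\qquad F(\theta)=\frac1C\sum_i\mathbb E_{\xi\sim\mathcal D_i}f(\theta,\xi).$$

Let $\Delta\ge f(\theta^0)-\inf f$. The initial dual mismatch is $\zeta^2=\frac1C\sum_i\|\nabla f_i(\theta^0)-\nabla f(\theta^0)\|^2$.

### 3.2 The A-FedPD Method

Start from $\bar\theta^0=\theta^0$ and $\lambda_i^0=0$. In round $t$, draw a uniform cohort $\mathcal P^t$ of size $P$. Each active client returns $\theta_i^{t+1}$ with $\|\nabla\mathcal L_i(\theta_i^{t+1})\|^2\le\epsilon$, where

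$$\mathcal L_i(\theta)=f_i(\theta)+\langle\lambda_i^t,\theta-\theta^t\rangle+\tfrac\rho2\|\theta-\theta^t\|^2. \tag{1}$$

The local solver is arbitrary, but its answer does not depend on which other clients are selected in that round. The server computes the cohort average $\bar\theta^{t+1}$ and sets

$$\lambda_i^{t+1}=\lambda_i^t+\rho\begin{cases}\theta_i^{t+1}-\theta^t,&i\in\mathcal P^t,\\ \bar\theta^{t+1}-\theta^t,&i\notin\mathcal P^t,\end{cases}\qquad \theta^{t+1}=\bar\theta^{t+1}+\frac{\bar\lambda^{t+1}}\rho,$$

where $\bar\lambda$ is the average over all clients. This is the update of [1], unchanged.

## 4 Theoretical Analysis

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth.

**Assumption 2 (Sample regularity).** Each $f(\cdot,\xi)$ is $L$-smooth and $G$-Lipschitz.

The optimization results need only Assumption 1. Write

$$\rho_\star=L\Big(\sqrt{C/P}+C^{2/3}/P\Big).$$

### 4.1 Optimization

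**Theorem 1.** There is an absolute constant $c_0$ such that, under Assumption 1, for $2\le P\le C$ and $\rho\ge c_0\rho_\star$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar\theta^t)\|^2\lesssim\frac{\rho\Delta+(1+C^{1/3}/P)\zeta^2}{T}+\epsilon .$$

**Theorem 2.** Let $2\le P\le C$, $\Delta>0$ and $\rho\ge L$. For all sufficiently large $T$, there are $L$-smooth quadratics $f_i$ in dimension at most two, with $\zeta=0$ and initial gap $\Delta$, on which A-FedPD with exact local solutions satisfies

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar\theta^t)\|^2\gtrsim\frac{(\rho+\rho_\star)\Delta}{T}.$$

If $\rho\le c_1L\sqrt{C/P}$ for a small absolute constant $c_1$, the method diverges exponentially on an instance with strongly convex $f$.

**Remark 2.1.** The two terms of $\rho_\star$ have different causes. The first comes from bias: a stale multiplier moves the point at which the local gradient is evaluated. The second comes from cohort noise in directions of high curvature. They cross at $P=C^{1/3}$. Penalties below $L$ are excluded because (1) may then have no minimizer.

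### 4.2 Generalization

**Theorem 3.** Under Assumption 2 and the parameter conditions of Theorem 1, for every $t\le T$,

$$\big|\mathbb E[F(\bar\theta^t)-f(\bar\theta^t)]\big|\lesssim\frac GL\,e^{\mathcal O(LT/\rho)}\Big(\frac{(\sqrt P+C^{1/6})G}{CS}+\sqrt\epsilon\Big).$$

The bound does not depend on $K$. It needs neither a decaying learning rate nor a bounded loss.

**Setups for the lower bound.** Call a randomized algorithm *risk-based* if it accesses data only through the following queries to clients of its choice:

- the value and gradient of $f_i$ at a point;
- the exact minimizer of (1), for any center, any multiplier and any penalty larger than $L$.

This covers FedPD, FedDyn, FedADMM and A-FedPD with exact or full-batch local training. Server computation, memory and added noise are unrestricted.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le c$, $C\le c/\varepsilon^2$ and $S\le\exp(c/\varepsilon^2)$. There is a finite-dimensional loss satisfying Assumption 2 with $L=G=1$ for which the following holds.

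Suppose a risk-based algorithm makes at most $\exp(\exp(c/\varepsilon^2))$ queries and, whenever the initial gap is at most $1$, returns $\theta$ with $\Pr(\|\nabla f(\theta)\|\le\varepsilon)\ge1/2$. Then there are distributions $\mathcal D_i$ for which the initial gap is always at most $1$ and

$$\mathbb E[F(\theta)-f(\theta)]\ge c .$$

**Remark 4.1.** Take $L=G=\Delta=1$, exact local solutions and a uniformly random iterate of A-FedPD. Since $\zeta\le G$, Theorem 1 gives accuracy $\varepsilon$ with $T/\rho=\mathcal O(\varepsilon^{-2})$. By Theorem 3, $S=\exp(\mathcal O(\varepsilon^{-2}))$ then suffices for a gap of at most $\varepsilon$. So for $2\le P\le C\le c/\varepsilon^2$, the local sample size needed by risk-based algorithms is $\exp(\Theta(\varepsil\on^{-2}))$, and A-FedPD attains the optimal order of the exponent. Under Assumption 2, no such algorithm combines $\mathcal O(1/T)$ convergence with a dimension-free gap of $\mathrm{poly}(T)/(CS)$.

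## 5 Conclusion

We determined the dependence of A-FedPD's rate on participation and analyzed its generalization in the regime where it converges. The optimization bound is sharp for the method. The exponent of the generalization bound is sharp for all risk-based methods, so no change to the dual update can remove it.

# Appendix

**Limitations.** Theorem 2 concerns constant penalties and the averaged criterion of [1]. Theorem 4 needs a very large dimension, and its loss is not bounded above. It does not cover algorithms that inspect individual samples, so it does not address the decaying local SGD schedule in Theorem 2 of [1].

## A Proofs

### A.1 Preliminaries

For a client-indexed family $a=(a_i)$, write $\|a\|^2=\frac1C\sum_i\|a_i\|^2$. Let $\bar a$ be its mean and $a_{\mathcal P}$ its cohort mean. Define

$$(Ja)_i=a_i-\bar a,\qquad(\Pi a)_i=\mathbf 1_{i\in\mathcal P}(a_i-a_{\mathcal P}),\qquad p=\frac{P-1}{C-1},\qquad\kappa=\frac L\rho .$$

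Note that $P/(2C)\le p\le P/C$. The map $\Pi$ is an orthogonal projection that kills constants and has rank $P-1$ on scalar families. By symmetry, $\mathbb E\Pi=pJ$. Hence, whenever $\bar u=0$,

$$\mathbb E\|u-\Pi a\|^2=(1-p)\|u\|^2+p\|J(a-u)\|^2. \tag{2}$$

Sampling without replacement gives

$$\mathbb E\|a_{\mathcal P}-\bar a\|^2=\frac{C-P}{P(C-1)}\|Ja\|^2\le\frac{\|a\|^2}P. \tag{3}$$

Put $x=\bar\theta^t$ and $h_i=\bar\lambda^t-\lambda_i^t$. For every client, let $\theta_i$ be the answer it would return if selected, and put $g_i=\rho(x-\theta_i)$. Since $\theta^t=x+\bar\lambda^t/\rho$, the algorithm becomes

$$x^+=x-g_{\mathcal P}/\rho,\qquad h^+=h+\Pi g,\qquad g_i=\nabla f_i(x)-h_i+b_i. \tag{4}$$

Here $b_i=\nabla f_i(\theta_i)-\nabla f_i(x)-\nabla\mathcal L_i(\theta_i)$, so

$$\|b\|\le\kappa\|g\|+\sqrt\epsilon,\qquad \bar g=\nabla f(x)+\bar b. \tag{5}$$

We write $\mathbb E_t$ for expectation over the current cohort.

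### A.2 Optimization

#### A.2.1 Important Lemmas

Let $V=\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2$ and $N=\sum_{t<T}\mathbb E\|g^t\|^2$.

**Lemma 1.** If $\kappa^2/p$ is below a small absolute constant, then

$$N\lesssim(1+\kappa^2/p^2)(V+T\epsilon)+\zeta^2/p .$$

*Proof.* Introduce the moving average $y^0=x^0$, $y^+=y+p(x-y)$. Put $u=J(\nabla f_i(y))_i-h$, so that $\bar u=0$ and $\|u^0\|=\zeta$. Define

$$U=\sum_{t<T}\mathbb E\|u^t\|^2,\qquad W=L^2\sum_{t<T}\mathbb E\|x^t-y^t\|^2 .$$

By (4), $\|J(g-u)\|\le L\|x-y\|+\|b\|$. Together with (5), this gives

$$N\lesssim V+U+W+\kappa^2N+T\epsilon. \tag{6}$$

The family $u^+$ differs from $u-\Pi g$ by at most $pL\|x-y\|$ in norm. Young's inequality with parameter $p/2$ and (2) yield

$$\mathbb E_t\|u^+\|^2\le(1-p/2)\|u\|^2+\mathcal O(p)\big(L^2\|x-y\|^2+\|b\|^2\big).$$

Summing over $t$,

$$U\lesssim\zeta^2/p+W+\kappa^2N+T\epsilon. \tag{7}$$

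Finally, $x^+-y^+=(1-p)(x-y)-g_{\mathcal P}/\rho$. Separating mean and variance gives

$$\mathbb E_t\|x^+-y^+\|^2\le(1-p)\|x-y\|^2+\frac{\|\bar g\|^2}{p\rho^2}+\frac{\|g\|^2}{P\rho^2},$$

and therefore

$$W\lesssim\frac{\kappa^2}{p^2}(V+T\epsilon)+\Big(\frac{\kappa^4}{p^2}+\frac{\kappa^2}{pP}\Big)N. \tag{8}$$

Substitute (7) and (8) into (6). The total coefficient of $N$ on the right is $\mathcal O(\kappa^2/p)$, so it can be absorbed on the left. ∎

#### A.2.2 Proofs

**Proof of Theorem 1.** Smoothness and (3) give

$$\mathbb E_tf(x^+)\le f(x)-\frac{\langle\nabla f(x),\bar g\rangle}\rho+\frac\kappa{2\rho}\Big(\|\bar g\|^2+\frac{\|g\|^2}P\Big).$$

Use $2\langle\nabla f(x),\bar g\rangle=\|\nabla f(x)\|^2+\|\bar g\|^2-\|\bar b\|^2$ and sum over $t$:

$$V\le2\rho\Delta+(2\kappa^2+\kappa/P)N+2T\epsilon .$$

The condition on $\rho$ implies $\kappa^2\le2p/c_0^2$ and $\kappa^3\le4p^2P/c_0^3$. So Lemma 1 applies, and $(2\kappa^2+\kappa/P)(1+\kappa^2/p^2)$ is arbitrarily small for large $c_0$. Absorbing the term in $V$ gives

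$$V\lesssim\rho\Delta+\Big(\frac{\kappa^2}p+\frac\kappa{pP}\Big)\zeta^2+T\epsilon .$$

The coefficient of $\zeta^2$ is $\mathcal O(1+C^{1/3}/P)$. ∎

**Proof of Theorem 2.** All instances start at the origin. Split the clients into groups of sizes $\lceil C/2\rceil$ and $\lfloor C/2\rfloor$. Let $s_i$ be constant on each group, with $\bar s=0$ and $\|s\|=1$. Then $|s_i|\le\sqrt2$.

*Large penalties.* Take identical losses $\mu x^2/2+\gamma x$ with $\mu=\rho/T$ and $\gamma^2=2\mu\Delta$. The gradient in round $t<T$ is $\gamma(1+1/T)^{-t}$, so $V\gtrsim\rho\Delta$. This proves the theorem whenever $\rho\gtrsim\rho_\star$, and in particular when $P>C/2$.

*Small penalties: $\rho\le c_1L\sqrt{C/P}$.* Since $\rho\ge L$, we have $p\le c_1^2$. Put

$$\beta=4\sqrt p,\qquad w_0=1+\beta^2/2,\qquad w_i=w_0+\beta s_i,\qquad a_i=\rho(1/w_i-1).$$

Let $f_i(x)=a_ix^2/2+\gamma x$. For small $c_1$, we have $|a_i|=\mathcal O(\rho\sqrt p)\le L$ and $\bar a=\rho(\beta^2/2+\mathcal O(\beta^3))>0$. Choose $\gamma^2=2\bar a\Delta$, and let $x^\star=-\gamma/\bar a$.

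An exact solve gives $g_i=w_i(a_ix+\gamma-h_i)$. Put $X=\rho(\mathbb Ex-x^\star)$. By symmetry, $\mathbb Eh_i=a_ix^\star+\gamma+s_iH$ for a scalar $H$. Taking expectations in (4),

$$\begin{pmatrix}X^+\\H^+\end{pmatrix}=\begin{pmatrix}w_0&\beta\\-p\beta&1-p\tilde w\end{pmatrix}\begin{pmatrix}X\\H\end{pmatrix},\qquad\tilde w=\frac1C\sum_iw_is_i^2\in(0,\tfrac32).$$

The trace is positive, and the determinant is at least $(1+8p)(1-3p/2)>1$. The characteristic polynomial at $1$ equals $p\beta^2(1-\tilde w/2)>0$. Hence both eigenvalues have modulus greater than $1$. Since $X^0\ne0$ and $H=(X^+-w_0X)/\beta$, the quantity $|X^t|+|X^{t+1}|$ grows exponentially. So does $V$.

*Intermediate penalties.* Let $\rho_2=LC^{2/3}/P$. It remains to treat $P\le C/2$ and $c_1L\sqrt{C/P}<\rho\le\rho_2$. In this range $\rho_\star\lesssim\rho_2$. In coordinates $(x_1,x_2)$, take

$$f_i(x)=\tfrac\mu2x_1^2+\gamma x_1+\tfrac a2x_2^2+as_ix_1x_2,$$

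with $a=c_2L$, $V_0=c_3\rho_2\Delta$, $\gamma=\sqrt{8V_0/T}$ and $\mu=\gamma^2/(2\Delta)$. For large $T$, these losses are $3a$-smooth. Choose $c_2$ small enough that Lemma 1 applies with $\kappa=3a/\rho$.

Suppose $V\le V_0$. By Lemma 1, $N$ is bounded independently of $T$, and $\kappa^2N\lesssim V_0$. Some $t_1<T$ has $\mathbb E\|\nabla f(x^{t_1})\|^2\le\gamma^2/8$. For this round,

$$|\mathbb Ex_1^{t_1}|\ge\Delta/\gamma,\qquad\mathbb E(x_2^{t_1})^2\le V_0/(a^2T).$$

Let $Z=\frac1C\sum_is_ig_{i,2}$ and $H=\frac1C\sum_is_ih_{i,2}$. By (4), $|ax_1-H|\le2\|g\|$ and $\mathbb E_tH^+=H+pZ$. Since $\Delta/\gamma\to\infty$ with $T$, we get $|\mathbb EH^{t_1}|\ge a\Delta/(2\gamma)$ for large $T$. Cauchy–Schwarz then gives

$$\sum_{t<t_1}\mathbb E(Z^t)^2\ge\frac{a^2\Delta^2}{32p^2V_0}. \tag{9}$$

By (3), the conditional variance of $x_2^+$ is at least $Z^2/(2P\rho^2)$. Its conditional mean is $x_2-(ax_2+\bar b_2)/\rho$. Thus

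$$\mathbb E_t(x_2^+)^2\ge x_2^2-\frac{3a^2x_2^2+\bar b_2^2}{a\rho}+\frac{Z^2}{2P\rho^2}.$$

Summing over $t<t_1$ bounds the left side of (9) by $\mathcal O(P\rho V_0/a)$ for large $T$. Hence

$$V_0^2\gtrsim\frac{a^3\Delta^2}{p^2P\rho}\gtrsim\rho_2^2\Delta^2,$$

which is false for small $c_3$. Therefore $V>V_0$. ∎

### A.3 Generalization

#### A.3.1 Important Lemmas

The next two lemmas build the hard objective for Theorem 4. Each of its approximate stationary points records a vector $X$ to exponential precision, and $X$ must correlate with the data means.

Let $M$ be a large integer and $X\in\mathbb R^D$. For $0\le j<M$, put $\sigma_j=2^{10-j}$. Let $\Phi_j(X)\in L^2(\mathbb R^D)$ be the square root of the density of $\mathcal N(X,\sigma_j^2I)$. Then

$$k_j(X,X'):=\langle\Phi_j(X),\Phi_j(X')\rangle=e^{-\|X-X'\|^2/(8\sigma_j^2)}.$$

Differentiating this kernel gives $\|D\Phi_j\|\le\sigma_j^{-1}$ and $\|D^2\Phi_j\|\le\sigma_j^{-2}$.

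Fix a smooth function $B$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[3,\infty)$, and has $B'>0$ on $(0,3)$. For a large absolute constant $\nu$, define

$$\Gamma(s,X)=\big(B(s-j)\Phi_j(X)\big)_{j<M},\qquad Q(s,X)=(\nu s,X,\Gamma(s,X))$$

on $\Omega=[-M,M]\times\{\|X\|\le M\}$. Points of the target Hilbert space are written $Y=(Y_s,Y_X,Y_\Gamma)$.

For a probability measure $\mu$ on $\Omega$, let $m_\mu=\mathbb E_\mu Q$. Define

$$r(Y)=\min_\mu\Big\{\|Y-m_\mu\|^2+\tfrac12\mathbb E_\mu\|Q-m_\mu\|^2\Big\}.$$

The minimum exists by compactness, and $r\ge0=r(0)$.

**Lemma 2.** The function $r$ is $2$-smooth, and $\nabla r(Y)=2(Y-m_\mu)$ for an optimal $\mu$. If $\|\nabla r(Y)\|\le\nu^{-3}$, then $m_\mu=Q(\omega_0)$ for some $\omega_0\in\Omega$, and

$$\langle\nabla r(Y),DQ(\omega_0)(\omega-\omega_0)\rangle\le0\quad\text{for all }\omega\in\Omega. \tag{10}$$

*Proof.* Expanding the squares gives

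$$r(Y)+\|Y\|^2=\min_\mu\Big\{\tfrac12\mathbb E_\mu\|Q\|^2+\tfrac12\|2Y-m_\mu\|^2\Big\}.$$

The right side is the Moreau envelope, evaluated at $2Y$, of the closed convex function $m\mapsto\min\{\frac12\mathbb E_\mu\|Q\|^2:m_\mu=m\}$. This proves smoothness and the gradient formula. By first variation, an optimal $\mu$ is supported on minimizers of

$$\mathcal J(\omega)=\tfrac12\|Q(\omega)-Z\|^2,\qquad Z=2Y-m_\mu=m_\mu+\nabla r(Y).$$

It suffices to show that $\mu$ is a point mass, because (10) is then the first-order condition for $\mathcal J$. Constants in this proof do not depend on $\nu$.

*Step 1: the spread in $s$ is small.* We have

$$\partial_s\mathcal J=\nu(\nu s-Z_s)+\langle\Gamma-Z_\Gamma,\partial_s\Gamma\rangle. \tag{11}$$

At most three blocks of $\partial_s\Gamma$ are nonzero, and each block of $Z_\Gamma$ has norm at most $2$. So the last term is $\mathcal O(1)$. Every support value of $s$ therefore lies within $\mathcal O(\nu^{-2})$ of the projection of $Z_s/\nu$ onto $[-M,M]$.

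*Step 2: small $s$.* Suppose some support point has $s\le3/2$. Then the support lies in the convex region $s\le2$, where only the blocks $j=0,1$ are active. There the second derivative of $\mathcal J$ in direction $(\dot s,\dot X)$ is at least

$$\nu^2\dot s^2+\|\dot X\|^2-\mathcal O(\dot s^2+|\dot s|\|\dot X\|)-6\cdot2^{-18}\|\dot X\|^2 .$$

This is positive for large $\nu$, so the support is a single point.

*Step 3: large $s$.* Otherwise $s>3/2$ on the support, and hence $\partial_s\mathcal J\le0$ there. Let $(s,X)$ and $(s',X')$ be independent draws from $\mu$. Averaging (11) gives

$$\sum_j\mathbb E\big[B'(s-j)\big(B(s-j)-B(s'-j)k_j(X,X')\big)\big]\le\mathcal O(\nu\|\nabla r(Y)\|)=\mathcal O(\nu^{-2}).$$

By Step 1, replacing $B(s-j)$ with $B(s'-j)$ changes the left side by $\mathcal O(\nu^{-2})$. All summands are then nonnegative.

Choose $j_0$ with $s-j_0\in[1/2,5/2]$ throughout the support. It follows that $\mathbb E[1-k_{j_0}(X,X')]=\mathcal O(\nu^{-2})$. So some support point $\omega_0=(s_0,X_0)$ satisfies $\|X-X_0\|=\mathcal O(\sigma_{j_0}/\nu)$ with $\mu$-probability at least $3/4$. Only blocks $j\le j_0+2$ are active. Summing their geometric derivative bounds gives $\|Q-Q(\omega_0)\|=\mathcal O(1/\nu)$ on this event.

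All support points have the same distance $R$ from $Z$, so they lie within $2R$ of $Q(\omega_0)$. Therefore

$$R\le\nu^{-3}+\|Q(\omega_0)-m_\mu\|\le\mathcal O(1/\nu)+R/2,$$

and $R=\mathcal O(1/\nu)$.

Now take any support point $\omega$, and put $\ell=\|Q(\omega)-Q(\omega_0)\|\le2R$. The first coordinate gives $|s-s_0|\le\ell$. Block $j_0$ gives $\|X-X_0\|=\mathcal O(\sigma_{j_0}\ell)$. By Taylor's theorem,

$$\|Q(\omega)-Q(\omega_0)-DQ(\omega_0)(\omega-\omega_0)\|=\mathcal O(\ell^2).$$

The first-order condition at $\omega_0$ then yields

$$0=\mathcal J(\omega)-\mathcal J(\omega_0)\ge\big(\tfrac12-\mathcal O(R)\big)\ell^2 .$$

Hence $\ell=0$ for large $\nu$. ∎

From now on, $\nu$ is fixed. Put $\tilde r=2M(\sqrt{1+r/M}-1)$. Since $\|\nabla r\|^2\le4r$, this function is $\mathcal O(1)$-smooth and $2\sqrt M$-Lipschitz.

Every $m_\mu$ lies within $2\sqrt M$ of $Q(\Omega)$, because $\Omega$ is convex and $\|\Gamma\|\le\sqrt M$. Thus $r\le8M+\|\nabla r\|^2/2$, and

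$$\|\nabla\tilde r\|^2\ge\frac{\|\nabla r\|^2}{9+\|\nabla r\|^2}. \tag{12}$$

Next we add a periodic clock. Let $\vartheta$ be a smooth nondecreasing ramp from $0$ to $1$ on $[0,1]$, flat at both ends. Define $4$-periodic functions $a,e,\phi$ by the table below, where $\vartheta$ is evaluated at the fractional part of $\tau$.

| $\tau$ | $a(\tau)$ | $e(\tau)$ | $\phi'(\tau)$ |
|---|---|---|---|
| $[0,1)$ | $\vartheta$ | $-1/2$ | $-1/16$ |
| $[1,2)$ | $1$ | $\vartheta-1/2$ | $-1/16$ |
| $[2,3)$ | $1-\vartheta$ | $1/2$ | $-1/16+\vartheta'/4$ |
| $[3,4)$ | $0$ | $1/2-\vartheta$ | $-1/16$ |

The last column integrates to zero, and we set $\phi(0)=0$. Let $\chi(y,x)$ be a product of fixed smooth radial cutoffs that equals $1$ when $|y|,\|x\|\le2$. For $z\in\mathbb R^D$, $\theta=(q,Y)$ and a small absolute constant $\eta$, define

$$\psi_z(\tau,y,x)=\phi(\tau)+\chi(y,x)\big[(y-e(\tau))^2+a(\tau)(\tfrac12-\langle z,x\rangle)\big],$$

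$$\Psi_z(\theta)=\tilde r(Y)+\eta M\,\psi_z\Big(\frac qM,\frac{Y_s}{\nu M},\frac{Y_X}M\Big).$$

The function $\Psi_z$ is affine in $z$.

**Lemma 3.** Let $\eta,\delta$ be sufficiently small absolute constants, and let $M\ge1/\delta$. Suppose $0.9\le\|z\|\le3$ and $\|\nabla\Psi_z(\theta)\|\le\eta\delta$. Then there is $(s,X)\in\Omega$, determined by $Y$, with

$$\|Y-Q(s,X)\|\le1,\qquad s\ge0.4M,\qquad\langle z,X\rangle\ge M/4 .$$

*Proof.* We have $\|\nabla\tilde r(Y)\|=\mathcal O(\eta)$. By (12), Lemma 2 applies and provides $\omega_0=(s,X)$ with $\|Y-Q(\omega_0)\|\le1$. Put $x=X/M$ and $\tau=q/M$. The last two arguments of $\psi_z$ are within $1/M$ of $(s/M,x)$, so $\chi=1$ near them.

The vector $\nabla\tilde r$ is a positive multiple of $\nabla r$. By (10), every feasible direction $(\dot s,\dot X)$ at $\omega_0$ satisfies

$$\partial_y\psi_z\,\dot s+\langle\nabla_x\psi_z,\dot X\rangle\ge-\delta\|DQ(\omega_0)(\dot s,\dot X)\|. \tag{13}$$

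Moving $s$ toward $Me(\tau)$ gives $|s/M-e(\tau)|=\mathcal O(\delta)$. The bound $|\partial_\tau\psi_z|\le\delta$ then implies

$$\big|\phi'(\tau)+a'(\tau)(\tfrac12-\langle z,x\rangle)\big|=\mathcal O(\delta). \tag{14}$$

In the second and fourth phases $a'=0$, which contradicts (14).

In the first phase $s<0$, so $\Gamma$ vanishes near $\omega_0$. Moving $X$ toward $Mz/\|z\|$ in (13) gives $a(\|z\|-\langle z,x\rangle)\le2\delta$. Thus either $\langle z,x\rangle\ge1/2$ or $a\le5\delta$. In the latter case $a'=\mathcal O(\sqrt\delta)$, because $a$ is nonnegative with bounded second derivative. In both cases the expression in (14) is at most $-1/16+\mathcal O(\sqrt\delta)$, again a contradiction.

So $\tau$ lies in the third phase, and $s\ge0.4M$. There the expression in (14) equals $-1/16+\vartheta'\cdot(\langle z,x\rangle-1/4)$. This forces $\langle z,x\rangle\ge1/4$. ∎

#### A.3.2 Proofs

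**Proof of Theorem 3.** Replace one sample at client $i^\star$, and run the method on both datasets with the same cohorts. Let $\delta x,\delta h,\delta g$ denote the differences between the runs. Put $d_i=\delta g_i+\delta h_i$. The local stationarity conditions give

$$\|d_i\|\le L\|\delta x\|+\kappa\|\delta g_i\|+v_i,\qquad v_i=\frac{2G}S\mathbf 1_{i=i^\star}+2\sqrt\epsilon .$$

Since $\kappa\le1/2$, it follows that $\|d_i\|\le2(L\|\delta x\|+\kappa\|\delta h_i\|+v_i)$.

Write $X=L^2\|\delta x\|^2$ and $H=\|\delta h\|^2$. For small $\kappa$, (2) gives

$$\mathbb E_tH^+=(1-p)H+p\|Jd\|^2\le(1-p/2)H+\mathcal O(p)(X+\|v\|^2).$$

The mean of $\delta g$ equals $\bar d$, because $\delta h$ is centered. Put $w=\kappa^3+\kappa^2/P$. By (3) and Young's inequality,

$$\mathbb E_tX^+\le(1+\kappa)X+2\kappa\|\bar d\|^2+\frac{\kappa^2}P\|\delta g\|^2\le(1+\mathcal O(\kappa))X+\mathcal O\big(wH+\kappa\bar v^2+w\|v\|^2\big).$$

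For a large absolute constant $A$, the potential $\mathcal V=X+AwH/p$ therefore satisfies

$$\mathbb E_t\mathcal V^+\le(1+\mathcal O(\kappa))\mathcal V+\mathcal O(\kappa\bar v^2+w\|v\|^2).$$

Since $\mathcal V^0=0$, for $t\le T$ we obtain

$$\mathbb EX^t\lesssim e^{\mathcal O(\kappa T)}\Big[\frac{G^2}{C^2S^2}\Big(1+C\kappa^2+\frac{C\kappa}P\Big)+\epsilon\Big].$$

The penalty condition gives $C\kappa^2\le P$ and $C\kappa/P\le C^{1/3}$. By the replace-one argument [10], the absolute expected gap is at most the supremum of $G\,\mathbb E\|\delta x^t\|$ over neighboring datasets. ∎

**Proof of Theorem 4.** We first work in the scale of Lemma 3. Let $C\le M$ and $S\le2^{M/20}$, and allow $\exp(2^{M/10})$ queries. Take $D=Cd$, with one block of $\mathbb R^d$ per client. Below, $o(1)$ can be made arbitrarily small by taking $M$ large and then $d$ large.

*Finite dimension.* The set $Q(\Omega)$ is compact. Choose a finite-dimensional subspace that contains the $q$, $Y_s$ and $Y_X$ coordinates and is within $\eta\delta/4$ of every point of $Q(\Omega)$. Restrict all losses to this subspace. By the gradient formula in Lemma 2, the orthogonal component of $\nabla\Psi_z$ has norm at most $\eta\delta/2$. So a restricted gradient of norm at most $\eta\delta/2$ satisfies the gradient hypothesis of Lemma 3.

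*The loss.* Put $j_\star=\lfloor M/5\rfloor$, $\sigma=\sigma_{j_\star}$ and $\alpha=M/(36\sqrt C\,S)$. For large $M$, we have $\alpha/\sigma\ge2^{M/8}$. For a client $i$ and $w\in\mathbb R^d$, let

$$A_{i,w}=\{y\in\mathbb R^{Cd}:\ \|y_i\|\le2\sigma\sqrt d,\ \langle y_i,w\rangle\ge\alpha\}.$$

Let $\Pi_{i,w}$ delete the blocks $j<j_\star$ of $Y_\Gamma$ and multiply the others by $\mathbf 1_{A_{i,w}}$. This is an orthogonal projection. Define

$$\mathcal T_{i,w}(\theta)=M\,\chi_1\big(\|\Pi_{i,w}Y_\Gamma\|^2/M\big)\,\chi_2\big(\|Y_\Gamma\|^2/M\big).$$

Here $\chi_1,\chi_2$ are fixed smooth functions with values in $[0,1]$. The first is $0$ below $0.01$ and $1$ above $0.1$. The second is $1$ below $2$ and $0$ above $3$.

A data point is a triple $(i,z,w)$ with $z,w\in\mathbb R^d$. Its loss is

$$\Psi_{\sqrt C\,\iota_i(z)}+\mathcal T_{i,w},$$

where $\iota_i(z)$ places $z$ in block $i$ if $\|z\|\le3$ and is zero otherwise. Each loss is $\mathcal O(1)$-smooth and $\mathcal O(\sqrt M)$-Lipschitz.

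*The distributions.* Draw independent $u_i\sim\mathcal N(0,I/d)$. Given $u_i$, a sample from $\mathcal D_i$ is

$$(i,\ z=u_i+\xi,\ w=u_i/S-\xi),\qquad\xi\sim\mathcal N(0,I/d).$$

The $\Psi$-parts of $f$ and $F$ both have parameters of norm at most $3$. They therefore differ by $\mathcal O(\eta M)$ everywhere, and the initial gap is always $\mathcal O(M)$.

Let $\bar z_i$ be the mean of the $z$-vectors at client $i$. For each *training* sample of that client,

$$\operatorname{Cov}(w,\bar z_i)=\frac{I}{Sd}-\frac I{Sd}=0 .$$

By joint Gaussianity, its $w$ is independent of $(\bar z_1,\dots,\bar z_C)$.

*The algorithm does not see the terms $\mathcal T$.* Consider an ideal run in which client $i$ answers using $\Psi_{\sqrt C\iota_i(\bar z_i)}$. Its query points, subproblem solutions and output depend only on the means and the algorithm's randomness.

Fix one of these points and one training sample. For any fixed $y$, the Gaussian tail bound gives

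$$\Pr(y\in A_{i,w})\le e^{-\alpha^2/(16\sigma^2)}\le\pi:=\exp(-2^{M/5}).$$

If $\|Y_\Gamma\|^2\le3M$, Fubini's theorem gives $\mathbb E\|\Pi_{i,w}Y_\Gamma\|^2\le3M\pi$. By Markov's inequality, $\mathcal T_{i,w}$ and its gradient vanish at this point except with probability $300\pi$. If $\|Y_\Gamma\|^2>3M$, they vanish surely.

A union bound covers all ideal points and all training samples, with failure probability $o(1)$. Also, no training vector $z$ is truncated, except with probability $o(1)$. Outside these events, the real and ideal values and gradients agree at every ideal point. The subproblems are strongly convex, so their minimizers agree too. By induction the two runs coincide, and all training terms $\mathcal T$ vanish at the output.

*Fresh samples do see them.* Put $\bar z=(\bar z_1,\dots,\bar z_C)/\sqrt C$. Its norm lies in $[0.9,3]$ with probability $1-o(1)$. Suppose the algorithm reaches gradient norm $\eta\delta/2$ with probability at least $1/2$. With probability at least $1/2-o(1)$, Lemma 3 then applies to its output and gives

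$$\sum_i\langle X_i,\bar z_i\rangle\ge M\sqrt C/4 .$$

In the ideal run, $X$ depends only on the means and the algorithm's randomness. The vectors $u_i-\frac S{S+1}\bar z_i$ are independent of the means and have covariance at most $I/d$. So, up to another event of probability $o(1)$,

$$\sum_i\langle X_i,u_i\rangle\ge M\sqrt C/9,\qquad\|u_i\|^2\le2\ \text{ for all }i.$$

In particular $\sum_i\langle X_i,u_i\rangle^2\le2M^2$. By Cauchy–Schwarz, at least $C/648$ clients satisfy $\langle X_i,u_i\rangle\ge M/(18\sqrt C)=2\alpha S$.

Take such a client and a fresh sample. With probability $1-o(1)$, we have $\langle X_i,w\rangle\ge3\alpha/2$ and $\|w\|\le2$. Then, for every $j\ge j_\star$, the law $\mathcal N(X,\sigma_j^2I)$ gives $A_{i,w}$ probability at least $0.9$.

Since $s\ge0.4M$, at least $0.19M$ of these blocks have $B(s-j)=1$. Hence $\|\Pi_{i,w}\Gamma(s,X)\|^2\ge0.17M$. Together with $\|Y_\Gamma-\Gamma(s,X)\|\le1$, this gives $\mathcal T_{i,w}(\theta)=M$.

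*Conclusion.* Every term $\mathcal T$ lies in $[0,M]$. Averaging over $u$, the data and the algorithm,

$$\mathbb E[F(\theta)-f(\theta)]\ge\Big(\frac1{1296}-o(1)-\mathcal O(\eta)\Big)M\ge\frac M{2000}$$

for small $\eta$. Some fixed $u$ attains this bound.

Finally, replace each loss $f(\theta,\cdot)$ by $f(\sqrt M\theta,\cdot)/(AM)$ for a large absolute constant $A$. Then $L$, $G$ and the initial gap are at most $1$. The gradient threshold becomes $\eta\delta/(2A\sqrt M)$, and the gap is at least $1/(2000A)$. Taking $M=\lfloor(\eta\delta/(2A\varepsilon))^2\rfloor$ and $c$ small proves the theorem. ∎
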